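\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\p}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\sinc}{\mathrm{sinc}}
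\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\eps}{\epsilon}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Sharp Threshold for SQ Learning of Single Neurons\\ with Massart Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the squared error that efficient Statistical Query (SQ) algorithms can guarantee when learning a ReLU with Massart noise of rate $\eta<1/2$, under an arbitrary distribution on examples. For labels in $[0,1]$ and polynomially bounded examples and weights, the answer is $\eta(1-\eta)$. We give an efficient algorithm with error $\eta(1-\eta)+\eps$ for every monotone Lipschitz activation. We then show that beating this value by any constant factor is SQ-hard for $\{\pm1\}$-weight ReLUs on $\{0,1\}^d$, even if the optimal error is at most any prescribed function of the form $d^{-o(1)}$. The previous lower bound applied only to error $1/\poly(\log d)$.

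As consequences, every efficient SQ learner has approximation ratio $d^{\Omega(1)}$, and a constant ratio requires $2^{d^{\Omega(1)}}$ queries at any inverse polynomial tolerance. For error $\opt+1/\poly(d)$ we prove a lower bound that is exponential in both the tolerance and the number of queries. Analogous lower bounds hold for $\{\pm1\}$-weight Boolean halfspaces, with threshold $\eta$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A single neuron with activation $f:\R\to\R$ is a function $\bx\mapsto f(\ip{\bw}{\bx})$ on $\R^d$. The standard example is $f(u)=\relu(u)=\max\{0,u\}$. A learner has access to a distribution on labeled examples $(\bX,Y)$ and seeks a hypothesis $h:\R^d\to\R$ with small squared error $\E[(h(\bX)-Y)^2]$. Its benchmark is $\opt$, the infimum of this error over neurons with activation $f$, and it is \emph{$\alpha$-approximate} if it achieves error at most $\alpha\cdot\opt$. Throughout, the distribution of $\bX$ is arbitrary and $h$ need not be a neuron.

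With clean labels, monotone Lipschitz neurons of bounded weight can be learned efficiently~\cite{KS09}. With adversarial labels, constant factor approximation is hard under average-case assumptions~\cite{Dan16,DKMR22a}. The Massart model~\cite{MN06} lies between these two settings. We use its real-valued form from~\cite{DPT21,DKRS22}.

\begin{definition}[Massart Noise]\label{def:massart}
Let $0<\eta<1/2$. A distribution on $(\bX,Y)\in\R^d\times\R$ is \emph{$\eta$-Massart} with target $g:\R^d\to\R$ if $\Pr[Y\ne g(\bX)\mid\bX]\le\eta$ almost surely.
\end{definition}

For halfspaces, the best error that can be guaranteed efficiently in this model is known. Misclassification error $\eta+\eps$ is achievable in polynomial time~\cite{DGT19,CKMY20}. Building on~\cite{DK22}, Nasser and Tiegel~\cite{NT22} showed that Statistical Query (SQ) algorithms~\cite{Kea98} cannot efficiently do better on $\R^d$, even when $\opt$ is very small. Cryptographic hardness of error $\Omega(\eta)$ was shown in~\cite{DKMR22b}.

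Much less is known for real-valued neurons. The ReLU algorithm of~\cite{DPT21} needs an anti-concentration assumption on $\bX$. Without distributional assumptions, Diakonikolas, Kane, Ren, and Sun~\cite{DKRS22} proved the following for $\eta=1/3$. An SQ algorithm with squared error below a certain $1/\poly(\log d)$ needs either tolerance $\tau=\exp(-\Omega(\log^{1.05}d))$ or $1/\tau$ queries, even if $\opt\le\exp(-\Omega(\log^{8/9}d))$. They proved the same for $\{\pm1\}$-weight halfspaces on $\{0,1\}^d$, and pointed out that no non-trivial distribution-free algorithm was known for ReLUs. To our knowledge, these results have not been improved. For labels in $[0,1]$, they leave the achievable error anywhere between $1/\poly(\log d)$ and the trivial value $1/4$. This leads to the question:
\begin{center}
\emph{What is the smallest squared error that an efficient learner can guarantee\\ for a single neuron with Massart noise, and does it help if $\opt$ is tiny?}
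\end{center}
We answer it for bounded ReLUs in the SQ model.

\subsection{Our Results}\label{ssec:results}

Our lower bound trades off the tolerance $d^{-K}$ against an upper bound $\zeta$ on $\opt/\eta$. Let $c>0$ be a sufficiently small universal constant; logarithms are base two. Call $(d,\eta,\zeta,K)$ \emph{admissible} if
\[
1/d\le\eta<1/2,\qquad 0<\zeta\le1/2,\qquad K\ge3,\qquad K\log K\cdot\log(1/\zeta)\le c\log d .
\]
All parameters may depend on $d$. For admissible parameters, set
\[
N=d^{K\rho},\qquad\text{where }\ \rho=d^{\,c/(K\log(1/\zeta))} .
\]
Note that $N\ge\max\{d^K,2^\rho\}$.

\begin{theorem}[Sharp SQ Hardness for Massart ReLUs]\label{thm:relu}
Let $(d,\eta,\zeta,K)$ be admissible. An SQ algorithm that learns ReLUs on $\R^d$ with $\eta$-Massart noise to squared error at most $(1-\zeta)\,\eta(1-\eta)$ must make a query of tolerance smaller than $d^{-K}$, or more than $N$ queries. This remains true under the promise that $\opt\le\zeta\eta$, the examples lie in $\{0,1\}^d$, the labels lie in $\{0,1\}$, and the target has weights in $\{\pm1\}$.
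\end{theorem}

Compared with~\cite{DKRS22}, the hard error level rises from $1/\poly(\log d)$ to a constant, which is $2/9-o(1)$ for $\eta=1/3$. At their values of the tolerance and of $\opt$, the number of queries rises from $\exp(\log^{1.05}d)$ to $\exp(\exp(\log^{0.06}d))$. The theorem also allows much smaller tolerance or much smaller $\opt$, as the next statement shows.

\begin{corollary}[Approximation Ratios]\label{cor:ratio}
Fix $\eta\in(0,1/2)$ and consider SQ learners for ReLUs with $\eta$-Massart noise, as $d\to\infty$.
\begin{enumerate}
\item For all constants $\alpha\ge1$ and $K\ge3$, an $\alpha$-approximate learner with tolerance $d^{-K}$ needs $2^{d^{\Omega(1)}}$ queries.
\item Let $\alpha\ge1$ and suppose that $u=\log d/\log(4\alpha)$ exceeds a large constant. An $\alpha$-approximate learner needs tolerance $d^{-\Omega(u/\log u)}$ or $d^{\Omega(u/\log u)}$ queries. This is super-polynomial for every $\alpha=d^{o(1)}$.
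\item For every constant $K\ge3$, a learner with $d^K$ queries of tolerance $d^{-K}$ has approximation ratio $d^{\Omega(1/(K\log K))}$.
\end{enumerate}
\end{corollary}

The constant $\eta(1-\eta)$ in Theorem~\ref{thm:relu} is optimal.

\begin{theorem}[Matching Algorithm]\label{thm:alg}
Let $f$ be nondecreasing and $1$-Lipschitz, $\eta\in(0,1/2)$, $W\ge1$, and $\eps\in(0,1)$. Suppose that $(\bX,Y)$ is $\eta$-Massart with target $f(\ip{\bw^*}{\cdot})$, where $\|\bX\|_2\le1$, $\|\bw^*\|_2\le W$, and $Y\in[0,1]$. There is an SQ algorithm that makes $O(dW^2/\eps^4)$ queries of tolerance $\Omega(\eps^2/(W\sqrt d))$ and outputs a hypothesis with squared error at most $\eta(1-\eta)+\eps$.
\end{theorem}

The algorithm runs in time $\poly(d,W,1/\eps)$ whenever $f$ and the endpoints of its level sets can be computed efficiently, as for the ReLU. After rescaling, the instances of Theorem~\ref{thm:relu} satisfy its assumptions with $W=d$.

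The same instances give the optimal threshold for low-weight Boolean halfspaces. For halfspaces, error and $\opt$ refer to the 0-1 loss.

\begin{theorem}[Sharp SQ Hardness for Low-Weight Massart Halfspaces]\label{thm:ltf}
Let $(d,\eta,\zeta,K)$ be admissible. An SQ algorithm that learns $\{\pm1\}$-weight halfspaces on $\{0,1\}^d$ with $\eta$-Massart noise to error at most $(1-\zeta)\eta$ must make a query of tolerance smaller than $d^{-K}$, or more than $N$ queries. This remains true under the promise that $\opt\le\zeta\eta$.
\end{theorem}

For this class the previous bound was error $1/\poly(\log d)$~\cite{DKRS22}. For unrestricted halfspaces on $\R^d$, the bounds of~\cite{DK22,NT22} have exponent $\Theta\big(\log d/((\log\log d)^3\log(1/\opt))\big)$. They are therefore super-polynomial only when $\opt=d^{-o(1/(\log\log d)^3)}$, whereas Theorem~\ref{thm:ltf} covers every $\opt=d^{-o(1)}$. The result of~\cite{NT22} remains sharper in its lower-order term: its error bound is $\eta$ minus the tolerance.

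For learners that must come within an additive $\eps$ of $\opt$, the tolerance bound becomes exponential as well.

\begin{theorem}[Exponential SQ Hardness of Near-Optimal Error]\label{thm:exact}
Let $d$ be sufficiently large, $\eta\in(0,1/2)$, and $\eps\ge d^{-c}$. Consider an SQ algorithm that achieves error $\opt+\eps$ under $\eta$-Massart noise, for examples in $\{0,1\}^d$ and targets with weights in $\{\pm1\}$, using at most $2^{d^c}$ queries.
\begin{enumerate}
\item For ReLUs with labels in $\{0,1\}$ and $\eps\le c\eta^2$, it needs tolerance $d^{-\Omega(1/\eps)}$.
\item For halfspaces and $\eps\le c\eta$, it needs tolerance $d^{-\Omega(\eta^2/\eps^2)}$.
\end{enumerate}
\end{theorem}

For constant $\eta$ and $\eps=d^{-c}$, both problems thus have SQ complexity $2^{d^{\Omega(1)}}$. The lower bounds stated in~\cite{CKMY20,DK22,NT22,DKRS22} are quasi-polynomial in this regime.

Finally, we treat other activations and the second noise model of~\cite{DKRS22}. Say that a distribution has \emph{$L_2$-Massart noise of level $\lambda$} with target $g$ if $\E[(Y-g(\bX))^2\mid\bX]\le\lambda$ almost surely. (The noise parameter of~\cite{DKRS22} is $\lambda/4$.)

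\begin{theorem}[General Activations]\label{thm:general}
Suppose that $f$ has a finite limit $f_-$ at $-\infty$, and fix $u_0$ with $\Delta=|f(u_0)-f_-|>0$. Let $(d,\eta,\zeta,K)$ be admissible with $\eta\ge2/d$. For neurons with activation $f$ on $\{0,1\}^d$, each of the following tasks requires a query of tolerance smaller than $d^{-K}$, or more than $N$ queries.
\begin{enumerate}
\item Achieving squared error $(1-2\zeta)\eta(1-\eta)\Delta^2$ under $L_2$-Massart noise of level $\eta\Delta^2$, given that $\opt\le2\zeta\eta\Delta^2$.
\item If $f$ is constant on a left half-line: achieving squared error $(1-\zeta)\eta(1-\eta)\Delta^2$ under $\eta$-Massart noise, given that $\opt\le\zeta\eta\Delta^2$.
\end{enumerate}
If $|f(u)-f_-|\le|u|^{-\Omega(1)}$ as $u\to-\infty$, the target has total weight $\poly(d)$.
\end{theorem}

A limit at $+\infty$ is handled by negating the weights.

\subsection{Technical Overview}\label{ssec:overview}

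We follow the plan of~\cite{DK22,NT22,DKRS22}. One builds two distributions $A$ and $B$, one for each label, that match many moments with a reference distribution and are nearly separated by a low-degree polynomial. One then hides them in a larger space, and linearizes the polynomial by listing monomials. The learner cannot beat the best constant hypothesis, so the hard error level is set by the probability $\beta$ of the rarer label. In~\cite{DKRS22} that label lives on a sparse arithmetic progression of Hamming weights, and $\beta=1/\poly(\log d)$. To reach $\beta\approx\eta$ we need $B\le(1+o(1))A$ wherever the target disagrees with the label of $B$.

We let $A$ be uniform on the odd-weight points of $\{0,1\}^m$. To obtain $B$, we move the mass of $A$ near weight $m/2$ onto even weights and leave the tails on odd weights. Displacing only the central mass is the idea of Nasser and Tiegel~\cite{NT22}. In Gaussian space they preserve moments by making the displacement tiny, which is impossible on the cube. We instead move a \emph{smoothly varying fraction} $\varphi$ of the mass, so that $B-A$ is essentially the parity function times $2\varphi$. If $\varphi$ contains only low frequencies as a function of the weight, this product has exponentially small low-degree Fourier coefficients. Two small corrections then make $B$ vanish at even weights outside a central window, and make it exactly $(m/20)$-wise uniform. For $\opt\le\zeta\eta$, the window needs width only $O(\sqrt{m\log(1/\zeta)})$.

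On the supports of $A$ and $B$, the indicator of even weight equals $\relu(1-2P^2)$, where $P$ is any integer-valued polynomial whose zeros are the even weights in the window. Interpolating parity on the central weights was used by Daniely~\cite{Dan16} in the agnostic setting. We take $P$ to be a scaled binomial coefficient. A monic polynomial would have factorially larger weights and would not give all ratios $d^{o(1)}$.

We hide $A$ and $B$ in a planted constraint satisfaction problem, in place of the hidden junta of~\cite{DKRS22}. As in Feldman, Perkins, and Vempala~\cite{FPV18}, hypercontractivity shows that any one query is informative for very few planted assignments. This gives a query bound far larger than the inverse tolerance, of the kind familiar from Gaussian constructions~\cite{DKS17}.

Our algorithm adapts the inverse-margin reweighting used for Massart halfspaces in~\cite{DKTZ24,CKST24,DZ24}. We compare each label with two thresholds, one slightly above and one slightly below the current prediction. Each comparison behaves like a binary Massart label. A perceptron-type update then ensures, in a weighted average sense, that each threshold is crossed with probability at most about $\eta$. Shrinking the prediction towards $1/2$ turns this into squared error $\eta(1-\eta)$.

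\section{Preliminaries}\label{sec:prelims}

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, $\I[\cdot]$ for an indicator, $\bi$ for the imaginary unit, and $\sinc(x)=\sin(x)/x$ with $\sinc(0)=1$. A point $\bz\in\{0,1\}^m$ is even or odd according to its Hamming weight $|\bz|$. For $T\subseteq[m]$ let $\chi_T(\bz)=(-1)^{\sum_{i\in T}z_i}$, and let $\chi=\chi_{[m]}$. Norms and Fourier coefficients $\wh F(T)=\E[F\chi_T]$ on the cube refer to the uniform measure. We identify a distribution on a finite set with its density relative to the uniform measure. A density $A$ on the cube satisfies $|\wh A(T)|\le1$ for all $T$. It is \emph{$k$-wise uniform} if $\wh A(T)=0$ whenever $1\le|T|\le k$.

\begin{fact}[Hypercontractivity; see {\cite[Theorem 9.21]{OD14}}]\label{fact:hyper}
If $F:\{0,1\}^M\to\R$ has degree at most $m$ and $p\ge2$, then $\|F\|_p\le(p-1)^{m/2}\|F\|_2$.
\end{fact}

\paragraph{Statistical Query Algorithms.}
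An SQ algorithm sees the distribution of $(\bX,Y)$ only through the following oracle.

\begin{definition}[SQ Oracle]
A query consists of a function $q(\bx,y)$ with values in $[-1,1]$ and a tolerance $\tau>0$. A \emph{valid} oracle returns a number within $\tau$ of $\E[q(\bX,Y)]$.
\end{definition}

Algorithms may be adaptive and randomized. An algorithm \emph{achieves} a given error if, for every allowed distribution and every valid oracle, its hypothesis has at most that error with probability at least $2/3$. Our lower bounds place no limit on running time.

\section{SQ Hardness Construction}\label{sec:construction}

\subsection{A Generic SQ Lower Bound}\label{ssec:generic}

\begin{definition}[Planted Distribution]\label{def:planted}
Let $\Omega=([n]\times\{0,1\})^m$, and write its points as $\omega=(j,e)$ with $j\in[n]^m$ and $e\in\{0,1\}^m$. For a key $\sigma\in\{0,1\}^{m\times n}$, define $\bz_\sigma(\omega)\in\{0,1\}^m$ by $\bz_\sigma(\omega)_i=\sigma_{i,j_i}\oplus e_i$. Given densities $A,B$ on $\{0,1\}^m$ and $\beta\in(0,1/2]$, the distribution $\p_\sigma$ on $\Omega\times\{0,1\}$ is as follows. With probability $\beta$, set $Y=1$ and draw $\omega$ with density $B(\bz_\sigma(\omega))$. Otherwise, set $Y=0$ and draw $\omega$ with density $A(\bz_\sigma(\omega))$.
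\end{definition}

These are densities because $\bz_\sigma$ maps the uniform distribution to the uniform distribution. Let $\p_{\mathrm{null}}$ be the distribution in which $\omega$ is uniform and $Y$ is an independent bit with mean $\beta$. The next proposition follows the method of~\cite{FPV18}. We give a full proof because we need it for growing $m$.

\begin{proposition}[Generic SQ Lower Bound]\label{prop:generic}
Let $m$ be a positive multiple of $20$, let $p\ge2$ be an integer, and let $n=p^{60}$ and $p^{-m/2}\le\tau\le1/8$. Suppose that $A$ and $B$ are $(m/20)$-wise uniform. For every algorithm making at most $\tau^{-p/2}$ queries of tolerance at least $\tau$, there are a key $\sigma$ and a valid oracle for $\p_\sigma$ such that, with probability at least $3/4$, the output $h:\Omega\to\R$ satisfies
\begin{equation}\label{eq:fail}
\E_{\p_\sigma}[(h-Y)^2]\ \ge\
\begin{cases}\beta(1-\beta)-\tau&\text{in general},\\ \beta-\tau&\text{if $h$ is $\{0,1\}$-valued}.\end{cases}
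\end{equation}
\end{proposition}

\begin{proof}
Let $k=m/20$. Fix a query $q$, and let $D(\sigma)=\E_{\p_\sigma}[q]-\E_{\p_{\mathrm{null}}}[q]$. Then $D=(1-\beta)D_A+\beta D_B$, where $D_B(\sigma)=\E_\omega[q(\omega,1)(B(\bz_\sigma(\omega))-1)]$ for uniform $\omega$, and $D_A$ is defined likewise with $q(\omega,0)$ and $A$. Put $q_j(T)=\E_e[q((j,e),1)\chi_T(e)]$. Expanding $B$ gives
\[
D_B(\sigma)=\sum_{|T|>k}\ \sum_{a\in[n]^T}\wh B(T)\,n^{-|T|}\,\E_j[q_j(T)\mid j_T=a]\ \prod_{i\in T}(-1)^{\sigma_{i,a_i}} .
\]
Distinct pairs $(T,a)$ give distinct characters of $\sigma$, each of degree at most $m$. By Parseval's identity in $\sigma$, Jensen's inequality, and Parseval's identity in $e$,
\[
\|D_B\|_2^2\le\sum_{|T|>k}n^{-|T|}\,\E_j[q_j(T)^2]\le n^{-k} .
\]
The same holds for $D_A$. Thus $D$ has degree at most $m$ and $\|D\|_2\le n^{-k/2}=p^{-3m/2}$. Fact~\ref{fact:hyper} gives $\|D\|_p\le p^{-m}\le\tau^2$, and Markov's inequality gives
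\begin{equation}\label{eq:onequery}
\Pr_\sigma[\,|D(\sigma)|>\tau\,]\le\tau^p .
\end{equation}

Consider the oracle for $\p_\sigma$ that answers $\E_{\p_{\mathrm{null}}}[q]$ when $|D(\sigma)|\le\tau$, and answers exactly otherwise. It is valid. Fix the coins of the algorithm and run it with the answers $\E_{\p_{\mathrm{null}}}[q]$. This yields at most $\tau^{-p/2}$ queries and a hypothesis $h$, none of which depend on $\sigma$. Clip $h$ to $[0,1]$, which cannot increase its error, and add the query $(h(\omega)-y)^2$ to the list.

By~\eqref{eq:onequery}, all listed queries have $|D(\sigma)|\le\tau$, except for a fraction $(\tau^{-p/2}+1)\tau^p\le2\tau\le1/4$ of the keys. For every other key, the real run coincides with this run, and the error of $h$ is at least its error under $\p_{\mathrm{null}}$ minus $\tau$. Under $\p_{\mathrm{null}}$ the label is independent of $\omega$. So the latter error is at least $\beta(1-\beta)$, and at least $\beta$ if $h$ is $\{0,1\}$-valued. Averaging over the coins yields a single key for which~\eqref{eq:fail} holds with probability at least $3/4$.
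\end{proof}

\subsection{Construction of the Moment-Matching Distributions}\label{ssec:matching}

Throughout this subsection, $r\ge12$ is an integer and $m\ge24r$ is a multiple of $20$. We write
\[
k=m/20,\qquad\delta=2^{-r},\qquad s(\bz)=|\bz|-m/2 .
\]
Since $m/2$ is even, $\chi(\bz)=(-1)^{s(\bz)}$. Let $A=1-\chi$. This density equals $2$ on odd points and $0$ on even points, and it is $k$-wise uniform. The next proposition is the main step of the lower bound.

\begin{proposition}\label{prop:matching}
There is a $k$-wise uniform density $B$ on $\{0,1\}^m$ such that:
\begin{enumerate}
\item $B(\bz)=0$ for every even $\bz$ with $|s(\bz)|>12r$.
\item $B(\bz)\le(1+\delta)A(\bz)$ for every odd $\bz$.
\item The probability $\gamma$ that a sample from $B$ is even satisfies $\gamma\ge(1-2\delta)\,\Pr[\,|s(\bz)|\le4r\mid\bz\text{ even}\,]$, where $\bz$ is uniform.
\end{enumerate}
\end{proposition}

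Call a function $\varphi:\Z\to\R$ \emph{$V$-band-limited} if $\varphi(s)=\int e^{\bi\theta s}\,d\nu(\theta)$ for a complex measure $\nu$ on $[-\pi/2,\pi/2]$ of total variation at most $V$. We first construct the fraction of mass to be moved.

\begin{lemma}\label{lem:window}
Let $\delta_0=128r\,4^{-r}$. There is a $17r$-band-limited $\varphi:\Z\to[-\delta_0,1+\delta_0]$ such that, for even $s$:
(i) $\varphi(s)\in[0,1]$; (ii) $\varphi(s)=0$ if $|s|>12r$; and (iii) $\varphi(s)\ge1-\delta$ if $|s|\le4r$.
\end{lemma}

\begin{proof}
Let $\Theta$ be a sum of $2r$ independent uniform variables on $[-\frac1{2r},\frac1{2r}]$. Then $|\Theta|\le1$ and $\E[e^{\bi\Theta x}]=\sinc(x/(2r))^{2r}\ge0$. For $|x|\le1$ this is at least $\cos1>1/2$, so its integral $Z$ over $\R$ is at least $1$. Hence $\kappa(x)=Z^{-1}\E[e^{\bi\Theta x}]$ is a probability density on $\R$ with $\kappa(x)\le(2r/|x|)^{2r}$. Define
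\[
\varphi_0(s)=\int_{-8r}^{8r}\kappa(s-x)\,dx=Z^{-1}\,\E\Big[e^{\bi\Theta s}\int_{-8r}^{8r}e^{-\bi\Theta x}\,dx\Big] .
\]
The first expression shows that $0\le\varphi_0\le1$. The second shows that $\varphi_0$ is $16r$-band-limited. We have
\[
\int_{4r}^\infty(2r/x)^{2r}\,dx=\frac{4r}{2r-1}\,4^{-r}\le4\cdot4^{-r} .
\]
For $|s|\le4r$, this gives $1-\varphi_0(s)\le\int_{|x|\ge4r}\kappa\le8\cdot4^{-r}\le\delta$. For $|s|>12r$ we have $\varphi_0(s)\le16r\,(2r/(|s|-8r))^{2r}$, and comparing the sum with the integral gives
\[
\sum_{s\in\Z,\ |s|>12r}\varphi_0(s)\le16r\cdot8\cdot4^{-r}=\delta_0 .
\]
Now set
\[
\varphi(s)=\varphi_0(s)-\sum_{j\text{ even},\ |j|>12r}\varphi_0(j)\,\sinc\big(\pi(s-j)/2\big) .
\]
Since $\sinc(\pi x/2)=\frac1\pi\int_{-\pi/2}^{\pi/2}e^{\bi\theta x}\,d\theta$, the subtracted sum is $\delta_0$-band-limited, and so is bounded by $\delta_0$. As $\delta_0\le r$, the function $\varphi$ is $17r$-band-limited and has the stated range. For even $s$ and $j$ we have $\sinc(\pi(s-j)/2)=\I[s=j]$. Thus $\varphi(s)=\varphi_0(s)\,\I[|s|\le12r]$ for even $s$, which gives (i)--(iii).
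\end{proof}

Define $\psi(\bz)=\chi(\bz)\varphi(s(\bz))$, and let $\psi_{\le k}=\sum_{|T|\le k}\wh\psi(T)\chi_T$ be its low-degree part.

\begin{lemma}\label{lem:lowdegree}
$\|\psi_{\le k}\|_\infty\le17r\,16^{-r}$.
\end{lemma}

\begin{proof}
Let $\nu$ be the measure representing $\varphi$. Then $\psi(\bz)=\int e^{\bi(\theta+\pi)s(\bz)}\,d\nu(\theta)$. Up to a constant factor of modulus one, the integrand equals
\[
\prod_{i=1}^m\Big(\frac{1-e^{\bi\theta}}2+\frac{1+e^{\bi\theta}}2\,(-1)^{z_i}\Big) .
\]
For $|\theta|\le\pi/2$, its Fourier coefficient at $T$ therefore has modulus at most $|\sin(\theta/2)|^{m-|T|}\le2^{-(m-|T|)/2}$. If $|T|\le m/20$, this is at most $2^{-0.475m}$. There are at most $2^{H(1/20)m}\le2^{0.29m}$ such sets, where $H$ is the binary entropy. Hence $\|\psi_{\le k}\|_\infty\le17r\,2^{-m/6}\le17r\,16^{-r}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:matching}]
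We cancel the low-degree part of $\psi$ by a correction supported on odd points. Let
\[
B=A+\frac2{1+\delta}\,\big(\psi-A\,\psi_{\le k}\big) .
\]
Since $A=1-\chi$,
\[
B-1=-\chi+\frac2{1+\delta}\,\big((\psi-\psi_{\le k})+\chi\,\psi_{\le k}\big) .
\]
The function $\chi\psi_{\le k}$ involves only characters of degree at least $m-k>k$. So $B-1$ has no Fourier coefficient of degree at most $k$, and in particular $\E[B]=1$.

At an odd point,
\[
B=2-\frac2{1+\delta}\,\big(\varphi(s)+2\psi_{\le k}\big) .
\]
For $r\ge12$ we have $\delta_0+34r\,16^{-r}\le129r\,4^{-r}\le\delta$. By the two lemmas, $\varphi(s)+2\psi_{\le k}\in[-\delta,1+\delta]$. Thus $0\le B\le2(1+\delta)$ at odd points, which proves property~2.

At an even point, $B=2\varphi(s)/(1+\delta)$. This is nonnegative, so $B$ is a density. It vanishes when $|s|>12r$, which is property~1. Finally, $\gamma=\E[\varphi(s(\bz))\mid\bz\text{ even}]/(1+\delta)$. Property~3 follows from Lemma~\ref{lem:window}(iii) and $(1-\delta)/(1+\delta)\ge1-2\delta$.
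\end{proof}

\subsection{The Hard Distributions and Their Parameters}\label{ssec:parameters}

We now map $\Omega$ into the Boolean cube so that the target has weights in $\{\pm1\}$. The last step of the proof, duplicating coordinates, is taken from~\cite{DKRS22}.

\begin{lemma}[Low-Weight Embedding]\label{lem:embed}
Let $r\ge12$ and $p\ge v\ge40$ be integers, with $v$ a multiple of $20$. Let $m=vr$, $n=p^{60}$, and $d\ge p^{1600r}$. There is an injective map $\Phi:\Omega\to\{0,1\}^d$ with first coordinate identically $1$ and the following property. For every key $\sigma$ there is $\bw_\sigma\in\{\pm1\}^d$ such that $\ip{\bw_\sigma}{\Phi(\omega)}=1$ if $s(\bz_\sigma(\omega))$ is an even number in $[-12r,12r]$, and $\ip{\bw_\sigma}{\Phi(\omega)}\le-1$ otherwise.
\end{lemma}

\begin{proof}
Let $t=12r+1$, so that $2t\le25r$ and $m/t\le v/12$. Define
\[
P(s)=4^t\binom{s/2+6r}{t}=\frac{4^t}{t!}\prod_{i=-6r}^{6r}(s/2+i) .
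\]
The zeros of $P$ are the even numbers in $[-12r,12r]$. Also, $P(s)$ is the coefficient of $y^t$ in $(\sqrt{1+4y})^{\,s+12r}$. The series $\sqrt{1+4y}$ has constant term $1$, and its other coefficients are, up to sign, twice the Catalan numbers. All its integer powers therefore have integer coefficients, so $P(s)\in\Z$ for $s\in\Z$. It thus suffices to arrange that
\begin{equation}\label{eq:linearize}
\ip{\bw_\sigma}{\Phi(\omega)}=1-2Q(\bz_\sigma(\omega)),\qquad\text{where }Q(\bz)=P(s(\bz))^2 .
\end{equation}

For $|s|\le m/2$, each factor $s/2+i$ has absolute value at most $m/2$. Hence $|P(s)|\le(2m)^t/t!\le(2em/t)^t$. Write $Q(\bz)=\sum_{|T|\le2t}c_T\prod_{i\in T}z_i$. By M\"obius inversion, $c_T$ is a signed sum of $2^{|T|}$ values of $Q$. So $c_T$ is an integer with
\[
|c_T|\le(4em/t)^{2t}\le v^{25r}=:L .
\]

A \emph{pattern} is a pair $(T,a)$ with $T\subseteq[m]$, $|T|\le2t$, and $a\in([n]\times\{0,1\})^T$. Its indicator is $\I[\omega_T=a]$. The number of patterns is at most
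\[
\sum_{i\le2t}\binom{2mn}{i}\le(emn/t)^{2t}\le(vn)^{25r} .
\]
Let $\Phi(\omega)$ consist of a coordinate equal to $1$, then $2L$ copies of each pattern indicator, and then zeros. This fits in $d$ coordinates, since $1+2(v^2n)^{25r}\le1+2p^{1550r}\le d$. The patterns with $|T|=1$ make $\Phi$ injective.

For each key, $\prod_{i\in T}\bz_\sigma(\omega)_i$ is a $\{0,1\}$-valued function of $\omega_T$, so it is a sum of indicators of distinct patterns on $T$. Hence $-2Q(\bz_\sigma(\omega))$ is a combination of pattern indicators whose coefficients are even integers in $[-2L,2L]$. Each such integer is a sum of $2L$ signs, which we use as the weights of the $2L$ copies. Giving weight $1$ to all other coordinates yields~\eqref{eq:linearize}.
\end{proof}

\begin{proposition}[The Hard Family]\label{prop:family}
Let $r\ge12$ be an integer, let $v\ge40$ be a multiple of $20$, and let $d\ge v^{1600r}$ and $\beta\in(0,1/2]$. Put
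\[
\tau=d^{-v/6400},\qquad N_0=(1/\tau)^{d^{1/(6400r)}} .
\]
There are a family of distributions on $\{0,1\}^d\times\{0,1\}$ and a number
\begin{equation}\label{eq:gamma}
\gamma\ge\max\big\{1-2^{1-r}-4e^{-32r/v},\ (vr)^{-1/2}\big\}
\end{equation}
with the following properties.
\begin{enumerate}
\item Each member has a vector $\bw\in\{\pm1\}^d$ such that, almost surely, $X_1=1$ and $\ip{\bw}{\bX}\in\{1\}\cup(-\infty,-1]$. In particular, $g(\bX):=\relu(\ip{\bw}{\bX})\in\{0,1\}$.
\item Each member satisfies $\Pr[Y\ne g(\bX)\mid\bX]\le(1+2^{-r})\beta$ and $\Pr[Y\ne g(\bX)]=\beta(1-\gamma)$.
\item For every algorithm making at most $N_0$ queries of tolerance at least $\tau$, there are a member and a valid oracle for which, with probability at least $3/4$, the squared error of the output obeys the lower bounds in~\eqref{eq:fail}.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $m=vr$, $p=\lfloor d^{1/(1600r)}\rfloor\ge v$, and $n=p^{60}$. Take $A$ and $B$ from Section~\ref{ssec:matching}. The family consists of the laws of $(\Phi(\omega),Y)$ for $(\omega,Y)\sim\p_\sigma$, with $\bw=\bw_\sigma$. Property~1 follows from Lemma~\ref{lem:embed}.

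Write $\bz=\bz_\sigma(\omega)$. Every even $\bz$ that occurs has $|s(\bz)|\le12r$, so $g(\bX)=\I[\bz\text{ is even}]$ almost surely. Since $\Phi$ is injective, conditioning on $\bX$ is the same as conditioning on $\omega$. If $\bz$ is even, then $A(\bz)=0$ and the label is $1$. If $\bz$ is odd, the label is wrong with probability
\[
\frac{\beta B(\bz)}{\beta B(\bz)+(1-\beta)A(\bz)}\le\frac{\beta(1+\delta)}{\beta(1+\delta)+1-\beta}\le(1+\delta)\beta .
\]
A label is wrong exactly when it equals $1$ and $\bz$ is odd, which has probability $\beta(1-\gamma)$. This proves property~2.

For uniform $\bz$, Hoeffding's inequality gives $\Pr[\,|s|>4r\mid\text{even}\,]\le4e^{-32r^2/m}=4e^{-32r/v}$. Also $\Pr[s=0\mid\text{even}]=2\binom m{m/2}2^{-m}\ge\sqrt{2/m}$. With property~3 of Proposition~\ref{prop:matching}, these give the two bounds in~\eqref{eq:gamma}.

Finally, $p\ge d^{1/(3200r)}$. Hence $p^{-m/2}\le\tau\le v^{-vr/4}\le1/8$ and $p/2\ge\sqrt p\ge d^{1/(6400r)}$, so $N_0\le\tau^{-p/2}$. The map $\Phi$ does not depend on $\sigma$, so we may compose all queries and the hypothesis with $\Phi$. Property~3 then follows from Proposition~\ref{prop:generic}.
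\end{proof}

\begin{lemma}[Parameter Setting]\label{lem:parameters}
For admissible $(d,\eta,\zeta,K)$, one can choose $r,v,\beta$ in Proposition~\ref{prop:family} so that $\tau\le d^{-K}$, $N_0\ge N$, and
\begin{gather}
\Pr[Y\ne g(\bX)\mid\bX]\le\eta,\qquad\Pr[Y\ne g(\bX)]\le\zeta\eta,\label{eq:complete}\\
\beta(1-\beta)-\tau>(1-\zeta)\eta(1-\eta),\qquad\beta-\tau>(1-\zeta)\eta .\label{eq:sound}
\end{gather}
\end{lemma}

\begin{proof}
Take
\[
\ell=\lceil\log(1/\zeta)\rceil,\qquad v=6400\lceil K\rceil,\qquad r=v\ell,\qquad\beta=\eta/(1+2^{-r}) .
\]
Then $r=O(K\log(1/\zeta))$ and $\log v=O(\log K)$, with absolute constants. For small $c$, admissibility gives $v^{1600r}\le d$, and we also have $d^{1/(6400r)}\ge\rho$. Since $\tau\le d^{-K}$, it follows that $N_0\ge N$.

We have $2^{-r}\le\zeta/4$, so $1-\gamma\le2^{1-r}+4e^{-32\ell}\le\zeta$. This gives~\eqref{eq:complete}. Admissibility also implies $d\ge8$ and $\zeta\ge1/d$, whence $\tau\le d^{-3}\le\zeta\eta/8\le(\zeta/4)\eta(1-\eta)$. Together with $\beta\ge(1-\zeta/4)\eta$ and $1-\beta\ge1-\eta$, this gives~\eqref{eq:sound}.
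\end{proof}

\section{Concrete SQ Lower Bounds}\label{sec:concrete}

\subsection{Low-Weight Boolean Halfspaces}

\begin{proof}[Proof of Theorem~\ref{thm:ltf}]
Use the family of Lemma~\ref{lem:parameters} with labels $2Y-1$. By property~1 of Proposition~\ref{prop:family}, $2g(\bX)-1=\sign(\ip{\bw}{\bX})$. By~\eqref{eq:complete}, each member is $\eta$-Massart for this halfspace and has $\opt\le\zeta\eta$. The 0-1 error of a classifier $h$ equals the squared error of the $\{0,1\}$-valued hypothesis $(h+1)/2$ against $Y$. By property~3 and~\eqref{eq:sound}, an algorithm with at most $N$ queries of tolerance at least $d^{-K}$ has error greater than $(1-\zeta)\eta$ on some member, with probability at least $3/4$.
\end{proof}

\subsection{ReLUs with Massart Noise}

\begin{proof}[Proof of Theorem~\ref{thm:relu}]
Use the family of Lemma~\ref{lem:parameters}. Its target $g$ is a ReLU with weights in $\{\pm1\}$. Both $g(\bX)$ and $Y$ lie in $\{0,1\}$, so~\eqref{eq:complete} shows that each member is $\eta$-Massart with $\opt\le\Pr[Y\ne g(\bX)]\le\zeta\eta$. The claim now follows from property~3 of Proposition~\ref{prop:family} and the first inequality in~\eqref{eq:sound}.
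\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ratio}]
Set $\zeta=1/(4\alpha)$. On the instances of Theorem~\ref{thm:relu}, an $\alpha$-approximate learner has error at most $\eta/4\le(1-\zeta)\eta(1-\eta)$. So the theorem applies to it whenever $K\ge3$ and $K\log K\cdot\log(4\alpha)\le c\log d$. For part~1, $\rho=d^{\Omega(1)}$ and $N\ge2^\rho$. For part~2, take $K=\Theta(u/\log u)$ and use $N\ge d^K$. For part~3, take $4\alpha=d^{c/(K\log K)}$.
\end{proof}

\subsection{General Activations and \texorpdfstring{$L_2$}{L2}-Massart Noise}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Given a member of the hard family and $R>0$, define
\[
Y'=f_-+(f(u_0)-f_-)Y,\qquad\bw'=\tfrac R2\,\bw+\big(u_0-\tfrac R2\big)\mathbf e_1,\qquad g'(\bx)=f(\ip{\bw'}{\bx}),
\]
where $\mathbf e_1$ is the first standard basis vector. Since $X_1=1$, we have $\ip{\bw'}{\bX}=u_0$ when $g(\bX)=1$, and $\ip{\bw'}{\bX}\le u_0-R$ when $g(\bX)=0$. The change of labels is a known affine bijection. It preserves the number and tolerance of queries, and it multiplies squared errors by $\Delta^2$.

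For part~2, choose $R$ so that $f=f_-$ on $(-\infty,u_0-R]$. Then $|Y'-g'(\bX)|=\Delta|Y-g(\bX)|$, and the proof of Theorem~\ref{thm:relu} applies.

For part~1, use Lemma~\ref{lem:parameters} with noise rate $\eta'=(1-\zeta)\eta\ge1/d$. Choose $R$ so that $|f-f_-|\le\Delta\zeta\sqrt\eta/2$ on $(-\infty,u_0-R]$. Then
\[
|Y'-g'(\bX)|\le\Delta|Y-g(\bX)|+\Delta\zeta\sqrt\eta/2 .
\]
By~\eqref{eq:complete} and the triangle inequality in $L_2$,
\begin{align*}
\E[(Y'-g'(\bX))^2\mid\bX]&\le\eta\Delta^2\big(\sqrt{1-\zeta}+\zeta/2\big)^2\le\eta\Delta^2,\\
\E[(Y'-g'(\bX))^2]&\le\eta\Delta^2\big(\sqrt\zeta+\zeta/2\big)^2\le2\zeta\eta\Delta^2 .
\end{align*}
By property~3 of Proposition~\ref{prop:family} and~\eqref{eq:sound}, an algorithm within the stated budget has, on some member and with probability at least $3/4$, error greater than
\[
(1-\zeta)\eta'(1-\eta')\Delta^2\ge(1-2\zeta)\eta(1-\eta)\Delta^2 .
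\]
Since $\zeta,\eta\ge1/d$, a polynomial rate of convergence allows $R=\poly(d)$.
\end{proof}

\subsection{Exponential Hardness of Near-Optimal Error}

Here we keep the window at constant width and let $m$ grow.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
For ReLUs, set $\gamma_0=4\sqrt\eps$ and $\beta=2\sqrt\eps$. For halfspaces, set $\gamma_0=4\eps/\eta$ and $\beta=\eta/2$. Let $r=12$, and let $v$ be the largest multiple of $20$ with $12v\le\gamma_0^{-2}$. For small $c$, in both cases,
\[
\beta\le\eta/2,\qquad v\ge\max\{6400,\ \gamma_0^{-2}/24\},\qquad v\le\eps^{-2}\le d^{1/19200} .
\]
So Proposition~\ref{prop:family} applies and gives $\eta$-Massart distributions, with labels $2Y-1$ in the halfspace case. They satisfy $\gamma\ge\gamma_0$ by~\eqref{eq:gamma}, and hence $\opt\le\beta(1-\gamma_0)$. Moreover $\tau=d^{-\Omega(\gamma_0^{-2})}$, $\tau\le1/d<\eps$, and $N_0\ge2^{d^c}$.

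Consider an algorithm with at most $N_0$ queries of tolerance at least $\tau$. On some member, with probability at least $3/4$, its error exceeds $\opt$ by at least
\begin{align*}
\beta(1-\beta)-\tau-\beta(1-\gamma_0)&=4\eps-\tau>\eps&&\text{for ReLUs},\\
\beta-\tau-\beta(1-\gamma_0)&=2\eps-\tau>\eps&&\text{for halfspaces}.\qedhere
\end{align*}
\end{proof}

\section{A Matching SQ Algorithm}\label{sec:algorithm}

In this section we prove Theorem~\ref{thm:alg}. Given $\bX$, the label equals $f(\ip{\bw^*}{\bX})$ with positive probability, so this value lies in $[0,1]$ almost surely. We may therefore clip $f$ to $[0,1]$, which keeps it nondecreasing and $1$-Lipschitz. Let $\xi=\eps/4$.

For a vector $\bw$ and an example $(\bx,y)$, write
\[
u=\ip{\bw}{\bx},\qquad b=f(u),\qquad h=h_\bw(\bx)=\eta+(1-2\eta)b .
\]
The hypothesis $h_\bw$ is the neuron shrunk towards $1/2$. We define two kinds of mistakes, their costs, and the corresponding thresholds:
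\begin{align*}
I_+&=\I[y>b+\xi],& a_+&=(1-h)^2-(b-h)^2,&\theta_+&=\sup\{\theta:f(\theta)\le b+\xi\},\\
I_-&=\I[y<b-\xi],& a_-&=h^2-(b-h)^2,&\theta_-&=\inf\{\theta:f(\theta)\ge b-\xi\}.
\end{align*}
Since $|b-h|\le\eta\le\min\{h,1-h\}$, we have $a_\pm\in[0,1]$. The Lipschitz condition gives $\theta_+\ge u+\xi$ and $\theta_-\le u-\xi$. Let $\lambda_\pm=1/|\theta_\pm-u|\in[0,1/\xi]$, where $1/\infty=0$. The update direction is
\[
\bG(\bw)=\E[M\bX],\qquad\text{where }\ M=a_+\lambda_+(I_+-\eta)-a_-\lambda_-(I_--\eta) .
\]
At most one of $I_+$ and $I_-$ equals $1$, so $|M|\le1/\xi$.

\begin{lemma}\label{lem:progress}
For every $\bw$,
\[
\E[(h_\bw(\bX)-Y)^2]\le\eta(1-\eta)+2\xi+\ip{\bG(\bw)}{\bw^*-\bw} .
\]
\end{lemma}

\begin{proof}
For every $y\in[0,1]$,
\begin{equation}\label{eq:pointwise}
(y-h)^2\le(b-h)^2+2\xi+a_+I_++a_-I_- .
\end{equation}
Indeed, if $|y-b|\le\xi$, then $(y-h)^2-(b-h)^2=(y-b)(y+b-2h)\le2\xi$. If $y>b+\xi$, convexity on $[b,1]$ gives $(y-h)^2\le\max\{(b-h)^2,(1-h)^2\}=(b-h)^2+a_+$. The case $y<b-\xi$ is symmetric. Next, expanding the squares gives
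\begin{equation}\label{eq:variance}
(b-h)^2+\eta(a_++a_-)=\eta(1-\eta)-2\eta(1-2\eta)\,b(1-b)\le\eta(1-\eta) .
\end{equation}

Condition on $\bX=\bx$. Let $u^*=\ip{\bw^*}{\bx}$ and $\pi_\pm=\E[I_\pm\mid\bX=\bx]$. We claim that
\begin{equation}\label{eq:comparison}
\pi_+-\eta\le(\pi_+-\eta)\,\lambda_+(u^*-u),\qquad\pi_--\eta\le(\pi_--\eta)\,\lambda_-(u-u^*) .
\end{equation}
If $u^*\le\theta_+$, the clean label $f(u^*)$ is at most $b+\xi$. Then $\pi_+-\eta\le0$ and $\lambda_+(u^*-u)\le1$. If $u^*>\theta_+$, the clean label exceeds $b+\xi$. Then $\pi_+-\eta\ge1-2\eta>0$ and $\lambda_+(u^*-u)>1$. The first inequality holds in both cases, and the second is symmetric.

Combining \eqref{eq:pointwise}, \eqref{eq:variance}, and~\eqref{eq:comparison}, we obtain
\begin{align*}
\E[(Y-h)^2\mid\bX=\bx]&\le\eta(1-\eta)+2\xi+a_+(\pi_+-\eta)+a_-(\pi_--\eta)\\
&\le\eta(1-\eta)+2\xi+\E[M\mid\bX=\bx]\,(u^*-u) .
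\end{align*}
Averaging over $\bx$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Let $T=\lceil4W^2/\xi^4\rceil$, $\mu=\xi^3/4$, and $\bw_1=0$. In round $t=1,\dots,T$, query the $d$ functions $\xi Mx_i\in[-1,1]$ associated with $\bw_t$, with tolerance $\xi^2/(2W\sqrt d)$. Dividing the answers by $\xi$ gives a vector $\bG_t$ with $\|\bG_t-\bG(\bw_t)\|_2\le\xi/(2W)$, and hence $\|\bG_t\|_2\le2/\xi$. Let $\bw_{t+1}$ be the Euclidean projection of $\bw_t+\mu\bG_t$ onto the ball of radius $W$. The algorithm outputs $\bar h=\frac1T\sum_{t=1}^Th_{\bw_t}$.

Projection does not increase the distance to $\bw^*$, so
\[
\|\bw_{t+1}-\bw^*\|_2^2\le\|\bw_t-\bw^*\|_2^2-2\mu\ip{\bG_t}{\bw^*-\bw_t}+4\mu^2/\xi^2 .
\]
Summing over $t$ gives
\[
\frac1T\sum_{t=1}^T\ip{\bG_t}{\bw^*-\bw_t}\le\frac{W^2}{2\mu T}+\frac{2\mu}{\xi^2}\le\xi .
\]
Since $\|\bw^*-\bw_t\|_2\le2W$, replacing $\bG_t$ by $\bG(\bw_t)$ adds at most $\xi$ to this average. By convexity of the squared error and Lemma~\ref{lem:progress}, the error of $\bar h$ is at most $\eta(1-\eta)+4\xi=\eta(1-\eta)+\eps$.
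\end{proof}

\section{Conclusion and Future Directions}\label{sec:conclusion}

For bounded ReLUs with Massart noise, efficient SQ algorithms can reach squared error $\eta(1-\eta)$ and essentially no lower, even when $\opt$ is as small as $d^{-o(1)}$. For low-weight Boolean halfspaces the corresponding threshold is $\eta$. Coming within a small inverse polynomial of $\opt$ has exponential SQ complexity for both classes.

Several questions remain. For constant approximation ratios our tolerance bound is only quasi-polynomial, namely $d^{-\Omega(\log d/\log\log d)}$, and we do not know whether it can be made exponential. The exponent of the ratio in Corollary~\ref{cor:ratio} depends on the learner's budget; is there a fixed $a>0$ such that ratio $d^a$ is beyond every efficient SQ learner? It would also be interesting to remove the dependence on $W$ from Theorem~\ref{thm:alg}, and to establish the threshold $\eta(1-\eta)$ for all efficient algorithms under a standard cryptographic assumption.

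\end{document}
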